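# Structural Invariants Decide Stabilization of Uninitialized Rendez-vous Systems on Replicable Ramsey Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concurrent systems whose finite-state components sit on the nodes of a finite architecture and on tuples of nodes, such as links. A central controller is allowed. Components communicate by multiparty rendez-vous with quantifier-free guards, without successor functions or broadcast. The system may start in any configuration, and the scheduler need not be fair. The system *stabilizes* if designated interactions occur only finitely often in every run of every instance. Termination is a special case.

We prove that structural reasoning is complete for this problem on every class of architectures in which nodes can be replicated: the system stabilizes if and only if each instance has a ranking function that is a sum of local terms. If the class also derives from an effective Ramsey class, then stabilization is decidable, and so is every ω-regular property of the sequence of interaction names. This covers cliques, linear orders, trees with the ancestor order, graphs and partial orders. Adding a successor, broadcast, or fixed initial states makes stabilization undecidable.

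## 1 Introduction

A parameterized system has one instance for each architecture in an infinite class, and it is correct when all its instances are. Correctness is undecidable in general [2]. Exact algorithms exist for particular combinations of topology and communication, such as pairwise rendez-vous in a clique [3] or token passing on graphs of bounded clique-width [4]. Elsewhere one relies on sound but incomplete methods.

One such method is due to Bozga, Esparza, Iosif, Sifakis and Welzel [1]. They view each instance as a Petri net and describe its traps and 1-invariants in the logic WSκS. These invariants are *structural*: they are read off the net without exploring its runs. The approach has since been extended [5, 6], but it has three limits:

- It is incomplete.
- It needs configurations that can be coded as words or trees, which excludes a component for each pair of processes.
- It addresses safety. The self-stabilizing benchmarks of [1] are checked for deadlocks and token loss, but not for convergence.

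We identify a setting in which structural reasoning overcomes all three. We keep the multiparty rendez-vous of [1], drop successor functions and broadcast, and allow components on tuples of nodes. As is usual for self-stabilization, runs start in arbitrary configurations. With fixed initial states, this model can simulate Turing machines. Without them, its long-run behaviour turns out to be determined by linear algebra.

**Our Contributions.** For uninitialized rendez-vous systems we prove the following.

1. *Completeness.* If the class of architectures is closed under replication of nodes, a system fails to stabilize exactly when some instance has a certain structural object, which we call a transient Eulerian invariant. Otherwise every instance has a local ranking function (Theorem 1). On cliques it suffices to analyse one small instance, and stabilization implies a polynomial bound on the number of designated steps (Theorem 2).
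2. *Decidability.* If the class also derives from an effective Ramsey class, stabilization is decidable (Theorem 4). So are ω-regular properties of interaction sequences, and silent self-stabilization to a ∀\*∃\* specification (Corollary 1). No bound on tree-width or clique-width is needed. The algorithm rests on a theorem of the alternative for infinite nets definable over a Ramsey class (Theorem 3).
3. *Limits.* A successor function, broadcast, and fixed initial states each make stabilization undecidable (Theorem 5).

**Comparison to related work.** Termination from all configurations is undecidable on arrays and rings with neighbour communication [7, 8]. On cliques with only node components and a controller, our problem amounts to structural termination of vector addition systems with states. That case is well understood [9, 10], and our refinement procedure follows the pattern of those works.

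Link components, as in network constructors [11], create the main difficulty. A T-invariant of an ordinary Petri net can be fired once enough tokens are added. A link, however, holds exactly one token, and it cannot be copied without copying one of its endpoints. We solve this with a schedule based on the Chinese remainder theorem. We know of no earlier completeness or decidability result for stabilization with such components.

Nonnegative rational solutions of infinite symmetric linear systems were studied for ordered data with one datum per place [12] and for unordered data of any arity [13]. Cycles in nets with unordered data were studied in [14]. The use of Ramsey theory to make solutions symmetric comes from [15, 16, 17], and Evans [18] applies it to membership in linear spans. Lexicographic rankings over definable orders, which resemble our certificates, are used as proof rules in [19].

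**Running Example.** Each node of a tree hosts a worker that is *idle* or *busy*. Port $t$ (take) leads from idle to busy, and port $d$ (done) leads back. A busy worker either finishes its task or splits it between two idle descendants:

$$\Gamma_{\mathit{del}} \;=\; \big(x<y\wedge x<z\wedge d(x)\wedge t(y)\wedge t(z)\big)\;\vee\; d(x).$$

Every run terminates, because the sum of $3^{-\mathrm{depth}(u)}$ over the busy nodes $u$ decreases. On a chain, a task at height $h$ can be made to last $T(h)=1+T(h-1)+T(h-2)$ steps. Integer weights that prove termination must therefore grow exponentially, so they cannot be coded by finitely many set variables.

## 2 Uninitialized Component-based Systems

**Architectures.** Fix a finite relational signature $\sigma$. An *architecture* is a nonempty finite $\sigma$-structure, whose elements are called *nodes*. A *style* $\mathcal K$ is a class of architectures closed under isomorphism and nonempty induced substructures.

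**Definition 1.** Let $U$ be an architecture, and let $D_u$, for $u\in U$, be nonempty finite sets. A *replica* of $U$ with *fibres* $D_u$ is an architecture on $\{(u,i): u\in U,\ i\in D_u\}$ such that every *section* $u\mapsto(u,a(u))$ is an embedding of $U$. A style is *replicable* if it contains a replica of each of its members for every choice of fibres.

*Example 1.* The following styles are replicable.

- *Cliques*, where $\sigma=\emptyset$.
- *Linear orders*, and *forests* with the ancestor order. Replace each node by a chain.
- *Graphs*, *$K_k$-free graphs* for $k\ge3$, and *partial orders*. Replace each node by pairwise unrelated twins.

**Interaction formulae.** A *component type* has an arity, a finite nonempty set of states, and finitely many transitions. Each transition is labelled by its own *port*. A type of arity $j$ has one instance for every $j$-tuple of distinct nodes. Thus arities 0, 1 and 2 give controllers, processes and links.

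A *system* $\mathcal S$ consists of finitely many component types and a finite disjunction of *clauses*

$$\varphi(x_1,\dots,x_k)\wedge p_1(\bar x_1)\wedge\dots\wedge p_h(\bar x_h).$$

Here the guard $\varphi$ is a quantifier-free $\sigma$-formula, each $p_i$ is a port, and each $\bar x_i$ is a tuple of distinct variables of the matching length. No two atoms name the same type and the same tuple. Variables denote distinct nodes. This loses no generality, since a clause can be split according to the equalities among its variables. Some clauses are designated as *transient*.

Throughout, $r$ is the largest arity of a type, and $\ell\geq\max(1,r)$ bounds the number of variables in a clause.

With unary types and $\sigma=\{\le\}$, these are the interaction formulae of [1] without successors and broadcast. The substructures of the universes in [1] are the linear orders when $\kappa=1$, and the forests when $\kappa\ge2$.

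### 2.1 Execution Semantics

Fix an architecture $U$. We call every subset $c\subseteq U$ a *cell*. It holds the components whose tuple enumerates exactly $c$. Let $Q_c$ be the set of joint states of these components. It is a singleton when $|c|>r$. A *configuration* $m$ assigns a state $m(c)\in Q_c$ to each cell. For a function $h$ on cells, $h{\restriction}c$ denotes its restriction to the subsets of $c$.

An *event* $e$ consists of:

- a clause, and an assignment of distinct nodes to its variables that satisfies the guard (the set of these nodes is the *scope* $S_e$);
- states ${}^\bullet e(c),\,e^\bullet(c)\in Q_c$ for all $c\subseteq S_e$, such that the components named in the clause take the named transitions and the others keep their state.

The event is enabled at $m$ if $m{\restriction}S_e={}^\bullet e$. Firing it replaces this part of $m$ by $e^\bullet$. It is transient if its clause is. An embedding $f$ identifies $Q_c$ with $Q_{f(c)}$. Since guards are quantifier-free, $f$ maps events to events.

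**Definition 2.** $\mathcal S$ *stabilizes* on $\mathcal K$ if no run, from any configuration of any $U\in\mathcal K$, fires transient events infinitely often.

Instances are finite, so this says that no instance has a cycle containing a transient event. When all clauses are transient, stabilization is termination. A cycle on a substructure is also a cycle on the whole architecture. Hence stabilization on forests is the same as stabilization on the trees of [1].

## 3 Eulerian Invariants

Along a cycle, each cell performs a closed walk through its states. We keep this local condition and forget that the walks must fit into one schedule. We also let a cell behave as several independent copies, distinguished by colours.

**Definition 3.** Let $E$ be a finite family of events on $U$, with repetitions allowed. Suppose each member $e$ carries a colouring $\chi_e$ of the subsets of $S_e$. For a cell $c$ and a colouring $\chi$ of its subsets, define the *class*

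$$E(c,\chi)=\{e\in E : c\subseteq S_e,\ \chi_e{\restriction}c=\chi\}.$$

Then $E$ is an *Eulerian invariant* if, for every nonempty class $E(c,\chi)$, the edges ${}^\bullet e(c)\to e^\bullet(c)$ of its members can be arranged in one closed walk that uses each exactly once. It is *transient* if it contains a transient event, and *plain* if it uses only one colour.

*Example 2.* Take node states $0,1$ and the binary clauses $00\to11$ and $10\to00$. On two nodes the system terminates, yet the events $00\to11$, $10\to00$ and $01\to00$ form a plain Eulerian invariant. A cycle appears with a third node: $000\to110\to010\to000$.

*Example 3.* Let each node be permanently red or blue. A red node may switch an outgoing link on, and a blue node may switch it off. This system terminates, although the two events on a link $(u,v)$ form an ordinary T-invariant. They do not form an Eulerian invariant. If they share a class at $\{u\}$, that class is disconnected. Otherwise their classes at $\{u,v\}$ are unbalanced.

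**Definition 4.** A *local ranking function* on $U$ is a real-valued function of the form

$$R(m)=\sum_{|c|\le r}R_c(m{\restriction}c)$$

that no step increases and every transient step decreases.

**Theorem 1.** *For a system $\mathcal S$ and a replicable style $\mathcal K$, the following are equivalent.*

1. *$\mathcal S$ stabilizes on $\mathcal K$.*
2. *No $U\in\mathcal K$ has a transient Eulerian invariant.*
3. *Every $U\in\mathcal K$ has a local ranking function.*

Clearly (3) implies (1). Lemmas 1 and 2 below show that (1) implies (2), and Lemma 3 shows that (2) implies (3). The proofs are in the appendices.

### 3.1 From Invariants to Cycles

We first remove the colours, by spreading them evenly over the copies of each cell.

**Lemma 1.** *If a member of a replicable style has a transient Eulerian invariant, then some member has a plain one that is also transient.*

The closed walks of different cells may still order their common events in incompatible ways. To reconcile them, we give each node $u$ a prime number $p_u$ of copies, which take turns. A copy of the cell $c$ is then visited with period $\prod_{u\in c}p_u$. If these periods lie on widely separated scales, the order of events can be chosen independently for every cell.

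**Lemma 2.** *If a member of a replicable style has a plain transient Eulerian invariant, then some member has a cycle containing a transient event.*

### 3.2 Computing Local Ranking Functions

Fix $U$ and a set $E$ of events. We define a colour $\gamma_c(m)$, depending only on $m{\restriction}c$, by induction on $|c|$.

For a colouring $\chi$ of the proper subsets of $c$, let $G_{c,\chi}$ be the following graph on $Q_c$. It has an edge ${}^\bullet e(c)\to e^\bullet(c)$ for each $e\in E$ such that $c\subseteq S_e$ and $\gamma_d({}^\bullet e)=\chi(d)$ for all $d\subsetneq c$. Then $\gamma_c(m)$ is the set of states reachable from $m(c)$ in $G_{c,\chi}$, where $\chi(d)=\gamma_d(m)$.

An event is *quiet* if $\gamma_c({}^\bullet e)=\gamma_c(e^\bullet)$ for all $c\subseteq S_e$. Suppose all events of $E$ are quiet, and put $\chi_e(c)=\gamma_c({}^\bullet e)$. We form a net in which a configuration $m$ marks the places $(c,(\gamma_d(m))_{d\subseteq c},m(c))$ with $|c|\le r$. In this net, $e$ has the effect

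$$\partial e=\sum_{c\subseteq S_e,\ |c|\le r}\Big[(c,\chi_e{\restriction}c,e^\bullet(c))-(c,\chi_e{\restriction}c,{}^\bullet e(c))\Big].$$

The *refinement procedure* starts with the set $E$ of all events. While $E$ contains a transient event, it recomputes the colours and applies the first applicable rule.

- **(a)** If some events are not quiet, delete them.
- **(b)** If there are place weights $y$ with $y(\partial e)\le0$ for all $e\in E$, strictly for some, delete the events with $y(\partial e)<0$.
- **(c)** Otherwise, fail.

**Lemma 3.** *If the procedure fails, then $U$ has a transient Eulerian invariant. Otherwise $U$ has a local ranking function.*

On cliques, the outcome on one small instance transfers to all others. Arbitrary graphs are covered too, since edges can be coded by link components that never change state.

**Theorem 2.** *A system stabilizes on cliques if and only if the procedure, run with permutation-invariant weights, succeeds on the clique with $\ell$ nodes. In that case there is a constant $d$ such that every run on $n$ nodes has $O(n^d)$ transient steps. For fixed $\ell$ and a fixed number of component types, the test takes polynomial time.*

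The running example shows that the polynomial bound fails on linear orders.

## 4 Deciding the Existence of Invariants

An ordered architecture has no symmetries to average over. We use instead the symmetries of an infinite structure that contains all the architectures.

A *Ramsey class* $\mathcal R$ is a Fraïssé class of finite, linearly ordered structures over a finite signature, possibly with functions, that has the following property. For all $A,B\in\mathcal R$ there is $C\in\mathcal R$ such that every 2-colouring of the copies of $A$ in $C$ is constant on those inside some copy of $B$. We call $\mathcal R$ *effective* if membership is decidable and the size of a member generated by $n$ elements has a computable bound.

**Definition 5.** Let $\mathcal R$ be an effective Ramsey class, and let $\sigma$ be a set of its relation symbols. The $\sigma$-structures induced on nonempty subsets of members of $\mathcal R$ form a *Ramsey style*.

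All styles in Example 1 are Ramsey styles. They come from linear orders (Ramsey's theorem), trees with meet and lexicographic order (Leeb's theorem, see [20]), ordered graphs and ordered $K_k$-free graphs [21], and partial orders with a linear extension [22].

### 4.1 T-invariants of Definable Nets

Let $\mathbb A$ be the Fraïssé limit of $\mathcal R$. The group $G=\mathrm{Aut}(\mathbb A)\times\mathrm{Aut}(\mathbb Q,<)$ acts on the set $\mathbb A\sqcup\mathbb Q$ of *atoms*. The orbit of a tuple of atoms is determined by its quantifier-free type. So there are finitely many orbits of $n$-tuples, they can be listed, and the orbit of a subtuple can be computed.

A *definable net* has $G$-invariant sets $P$ of places and $T$ of transitions. Both consist of tagged tuples of atoms, with finitely many tags and bounded length. Each $t\in T$ has an effect $\partial t$. This is a finite integer combination of places built from entries of $t$, in a way that depends only on the orbit of $t$.

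A *T-invariant* is a nonzero function $x:T\to\mathbb N$, with finitely many nonzero values, such that $\sum_t x(t)\,\partial t=0$. Functions on places are extended linearly to effects.

**Theorem 3.** *A definable net over an effective Ramsey class has no T-invariant if and only if there are a $G$-invariant total preorder $\preceq$ on $T$ and a $G$-invariant function $\lambda:T\times P\to\mathbb Q$ such that*

$$\lambda(t,\partial t)>0\qquad\text{and}\qquad\lambda(t,\partial t')\ge0\ \text{ whenever } t'\preceq t. \tag{1}$$

*Consequently, the existence of a T-invariant is decidable.*

*Example 4.* In the running example, take places $(\mathit{idle},u)$ and $(\mathit{busy},u)$. Compare transitions by their node $x$, with lexicographically earlier nodes ranking higher. Let $\lambda(t,\cdot)$ be $-1$ on $(\mathit{busy},x)$ and $0$ elsewhere. Then (1) holds. The preorder has taken over the role of the exponential weights.

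### 4.2 Defining Eulerian Invariants by a Net

Linear equations express that a class is balanced, but not that it is connected. To enforce connectivity we use a *home state* as the colour of each cell. We also give the cell a clock that must advance unless the cell returns home.

The net $\mathcal N_{\mathcal S}$ has places $(c,\chi,s,\tau)$. Here $c\subseteq\mathbb A$ has at most $\ell$ elements, $\chi(d)\in Q_d$ for $d\subseteq c$, $s\in Q_c$ and $\tau\in\mathbb Q$.

A transition consists of an event $e$ on $\mathbb A$ and, for each $c\subseteq S_e$, a state $\chi(c)\in Q_c$ and rationals $\tau_c,\tau_c'$. For each such $c$ we require

$$\tau_c<\tau'_c\quad\text{or}\quad\big[\,e^\bullet(c)=\chi(c)\text{, and $e$ is transient if }c=\emptyset\,\big]. \tag{2}$$

Its effect is

$$\sum_{c\subseteq S_e}\Big[(c,\chi{\restriction}c,e^\bullet(c),\tau'_c)-(c,\chi{\restriction}c,{}^\bullet e(c),\tau_c)\Big].$$

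Writing cells as increasing tuples makes this a definable net, which can be computed from $\mathcal S$.

**Lemma 4.** *Let $\mathcal K$ be a Ramsey style. If a member has a cycle containing a transient event, then $\mathcal N_{\mathcal S}$ has a T-invariant. If $\mathcal N_{\mathcal S}$ has a T-invariant, then some member has a transient Eulerian invariant.*

**Theorem 4.** *For every replicable Ramsey style $\mathcal K$, it is decidable whether a given system stabilizes on $\mathcal K$. For fixed $\ell$ and a fixed number of component types, the problem is in NP.*

**Corollary 1.** *For every replicable Ramsey style, the following questions about a given system are decidable.*

1. *Does the sequence of clauses fired in every infinite run belong to a given ω-regular language? The initial states of the controllers, but of no other components, may be prescribed.*
2. *Is every run finite, and does every deadlock satisfy a given ∀\*∃\* sentence over $\sigma$ and the component states?*

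The second question is silent self-stabilization under an unfair scheduler that fires one interaction at a time.

## 5 Limits of the Method

The logic of [1] also has successor terms and broadcast conjuncts $\forall z.\,\psi\to q(z)$, and its components have initial states. None of these features can be restored in general.

**Theorem 5.** *Stabilization is undecidable in each of the following extensions:*

1. *successor terms in guards, on linear orders with one unary type;*
2. *broadcast, on linear orders with one unary type;*
3. *runs starting from fixed initial states, on cliques with one unary and one binary type.*

## 6 Conclusions

For uninitialized rendez-vous systems on replicable architectures, structural invariants lose no information about stabilization. A transient Eulerian invariant may fail to describe a cycle of its own instance, but it always yields a cycle of a larger one. On replicable Ramsey styles, this gives a decision procedure with finite certificates.

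The results do not cover protocols that depend on a ring successor or on randomization, such as the self-stabilizing benchmarks of [1]. The exact complexity of the general problem remains open, as does the case of controllers that store node names.

## A Proofs from Section 3

**Proof of Lemma 1.** Let $E$ be a transient Eulerian invariant on $U$. All members of a class give the same colour to $\emptyset$. We may therefore discard the events whose colour of $\emptyset$ differs from that of a chosen transient event. Identify the colours with elements of some $\mathbb Z_q$, so that the colour of $\emptyset$ is $0$.

Let $D$ be the set of vectors over $\mathbb Z_q$ indexed by the subsets of $U$. Let $V\in\mathcal K$ be a replica of $U$ with all fibres equal to $D$. A map $a:c\to D$ colours the subsets $d\subseteq c$ by

$$\mathrm{col}_a(d)=\sum_{u\in d}a(u)[d].$$

We define a family $E'$ of events on $V$. For each $e\in E$ and each $a:U\to D$ with $\mathrm{col}_a{\restriction}S_e=\chi_e$, it contains $q^{2^{|S_e|}}$ copies of the image of $e$ under the section $a$.

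A cell of $V$ that lies in the scope of a member of $E'$ is the graph of a map $b:c\to D$. The members whose scope contains this cell come exactly from the pairs $(e,a)$ above in which $e\in E(c,\mathrm{col}_b)$ and $a$ extends $b$.

Fix such an $e$. The conditions on $a$ for $d\subseteq c$ already hold. Each of the other $2^{|S_e|}-2^{|c|}$ subsets $d$ of $S_e$ prescribes the sum of the free coordinates $a(u)[d]$, $u\in d\setminus c$. These sets of coordinates are nonempty and pairwise disjoint. Hence the number of members contributed by $e$ is

$$q^{2^{|S_e|}}\cdot\frac{|D|^{|U|-|c|}}{q^{2^{|S_e|}-2^{|c|}}}=|D|^{|U|-|c|}\,q^{2^{|c|}}.$$

This number is positive and independent of $e$. Repeating the closed walk of $E(c,\mathrm{col}_b)$ that many times gives the required walk for the cell. So $E'$ is a plain Eulerian invariant. The case $c=\emptyset$ shows that it contains an image of the chosen transient event. ∎

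**Proof of Lemma 2.** Let $E$ be a plain transient Eulerian invariant on $U=\{1,\dots,n\}$, and let $N=|E|$, counting repetitions. Write $E_c=\{e\in E:c\subseteq S_e\}$. For $e\in E_c$, let $j(e,c)\in\{0,\dots,N-1\}$ be the position of $e$ in the closed walk of $c$. For $e\notin E_c$, put $j(e,c)=0$.

*Periods.* Choose primes with $p_u\ge4N\,p_1\cdots p_{u-1}$, and put $p_c=\prod_{u\in c}p_u$. If the largest element of the symmetric difference of $c$ and $c'$ lies in $c'$, then $p_{c'}\ge4Np_c$.

*Phases.* We claim that for each $e$ there is a real number $\alpha_e$ such that, for all $c\subseteq U$,

$$\alpha_e\in p_c\cdot\Big(\mathbb Z+\Big[\tfrac{j(e,c)}{N},\ \tfrac{j(e,c)}{N}+\tfrac1{2N}\Big]\Big). \tag{3}$$

The set on the right is a union of closed intervals of length $p_c/2N$. Every interval of length at least $2p_c$ contains one of them. If $p_{c'}>p_c$, then $p_{c'}/2N\ge2p_c$. Treating the cells in decreasing order of $p_c$, we can thus choose nested intervals. Any point of the last one satisfies (3).

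*Schedule.* Let $V\in\mathcal K$ be a replica of $U$ with fibres $\mathbb Z_{p_u}$. For each $e\in E$ and $k\in\mathbb Z$, schedule at time $\alpha_e+k$ the image of $e$ under the section $u\mapsto(u,\,k\bmod p_u)$. These times form a discrete set. They are pairwise distinct by (3) for $c=\emptyset$, since $p_\emptyset=1$ and $E_\emptyset=E$.

A cell of $V$ that lies in the scope of a scheduled event has the form $\tilde c=\{(u,b_u):u\in c\}$. By the Chinese remainder theorem there is an integer $b$, unique modulo $p_c$, with $b\equiv b_u\pmod{p_u}$ for all $u\in c$. The scope of the firing $(e,k)$ contains $\tilde c$ exactly when $e\in E_c$ and $k\equiv b\pmod{p_c}$.

So each $e\in E_c$ visits $\tilde c$ at the times $b+\alpha_e+p_c\mathbb Z$. By (3), these visits follow the closed walk of $c$, repeated forever in both directions. Each visit therefore requires exactly the state left by the previous one.

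Between firings, give each visited cell the state left by its latest visit. Give all other cells a fixed state. Then every scheduled event is enabled at its time. The schedule has period $p_U$, so one period is a cycle, and it contains a transient event. ∎

**Proof of Lemma 3.** Consider one round of the procedure, and a step $m\to m'$ by an event $e\in E$.

*Quiet events change no colour.* For $c\subseteq S_e$ this is the definition. For any other cell we have $m'(c)=m(c)$, so the claim follows by induction on $|c|$.

*Rule (a).* Put $H_j(m)=\sum_{|c|=j}|\gamma_c(m)|$ for $0\le j\le r$. Suppose $e$ is not quiet, and let $j$ be the least size of a cell whose colour changes. Then $j\le r$, since larger cells have only one state.

For $|c|=j$, the colours $\gamma_c(m)$ and $\gamma_c(m')$ are computed in the same graph $G_{c,\chi}$. Either $m(c)=m'(c)$, or $m(c)\to m'(c)$ is an edge of that graph. Hence $\gamma_c(m')\subseteq\gamma_c(m)$, and the inclusion is strict for some $c$. So the deleted events decrease $(H_0,\dots,H_r)$ lexicographically, and the remaining events preserve it. Record these functions.

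*Rule (b).* All events of $E$ are quiet, so the step changes the marking of the net by exactly $\partial e$. The total $y$-weight of the marking is thus decreased by the deleted events and preserved by the remaining ones. Record this function.

*Rule (c).* Stiemke's lemma [23] states that if no $y$ as in (b) exists, then $\sum_e x(e)\,\partial e=0$ for some integers $x(e)$ that are all positive. Take $x(e)$ copies of each $e\in E$, coloured by $\chi_e$. In every class, each state then has equal in-degree and out-degree. For $|c|>r$ this is trivial.

Consider a nonempty class $E(c,\chi)$, and let $\chi'$ be the restriction of $\chi$ to the proper subsets of $c$. The states whose reachable set in $G_{c,\chi'}$ equals $\chi(c)$ form one strongly connected component $X$. The edges of the class are exactly the edges of $G_{c,\chi'}$ that start in $X$. They end in $X$ because the events are quiet. So the class is balanced and strongly connected, and it has an Euler circuit. We have obtained a transient Eulerian invariant.

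*Success.* Rules (a) and (b) delete at least one event, so the procedure stops. Suppose it does not fail, and let $F_1,\dots,F_k$ be the recorded functions in order. Each has the form required in Definition 4. Every deleted event decreases $(F_1,\dots,F_k)$ lexicographically, and every other event preserves it. All transient events have been deleted. Since there are finitely many configurations, $\sum_i\varepsilon^iF_i$ is a local ranking function for small $\varepsilon>0$. ∎

**Proof of Theorem 2.** Run the procedure on $[\ell]=\{1,\dots,\ell\}$. If $E$ is invariant under permutations of the nodes, then the colours commute with permutations. So rule (a) preserves invariance. In rule (b), summing $y$ over all permutations gives invariant weights that still satisfy the condition, and we may take them to be integers. Thus the restriction to invariant weights is harmless, and $E$ stays invariant. If the procedure fails, the system does not stabilize, by Lemma 3 and Theorem 1.

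Suppose it succeeds, and let $n\ge\ell$. In each round, let $E^n$ be the set of images of events of $E$ under injections $[\ell]\to[n]$. Initially this is the set of all events on $[n]$.

Let $f$ be an injection and $c\subseteq[\ell]$. By invariance, every event of $E^n$ whose scope contains $f(c)$ is the image of an event of $E$ under an injection that agrees with $f$ on $c$. Induction on $|c|$ now shows that $f$ carries the graphs and colours of $c$ to those of $f(c)$.

In a round of type (b), give each place over $[n]$ the weight of any place over $[\ell]$ of which it is an image. This is well defined by invariance. Every round can then be repeated on $[n]$, where it deletes exactly the images of the events deleted on $[\ell]$.

The number $k$ of recorded functions does not depend on $n$. Each takes integer values of magnitude $O(n^r)$. Hence a run has $O(n^{rk})$ transient steps. Cliques with fewer than $\ell$ nodes embed in $[\ell]$.

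Finally, fix $\ell$ and the number of types. Then $[\ell]$ has polynomially many configurations and events. Each round needs only graph reachability and linear programming. ∎

## B Proofs from Section 4

A topological group is *extremely amenable* if each of its continuous actions on a nonempty compact Hausdorff space has a fixed point. The automorphism group of the limit of a Ramsey class has this property [15]. The property passes to finite products [15] and to open subgroups [16]. It therefore holds for $G$ and for the stabilizer $G_t$ of a tuple $t$. We use it in the following form.

**Fact 1.** *Let $H$ be $G$ or $G_t$. Let $X$ be an $H$-invariant set of tagged tuples of atoms, and let $C$ be a compact Hausdorff space. Every nonempty closed $H$-invariant subset of $C^X$ contains an $H$-invariant function.*

The action on $C^X$ is continuous because elements of $X$ have open stabilizers.

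**Proof of Theorem 3.** Suppose (1) holds and $x$ is a T-invariant. Choose $t$ that is $\preceq$-greatest among the transitions with $x(t)>0$. Then $0=\sum_{t'}x(t')\,\lambda(t,\partial t')>0$, a contradiction.

Conversely, suppose there is no T-invariant.

*Step 1: the preorder.* Gordan's theorem [23] states that if no nontrivial nonnegative combination of finitely many vectors vanishes, then some linear functional is positive on all of them. So for every finite $F\subseteq T$ there is $y:P\to\mathbb R$ with $y(\partial t)>0$ for all $t\in F$.

Let $Z_F\subseteq[0,\infty]^{T\times T}$ be the closure of the set of functions $\rho$ such that, for some such $y$,

$$\rho(t',t)=y(\partial t')/y(\partial t)\qquad\text{for all }t,t'\in F.$$

These sets are nonempty. They satisfy $Z_{F\cup F'}\subseteq Z_F\cap Z_{F'}$ and $gZ_F=Z_{gF}$ for $g\in G$. By compactness their intersection is nonempty, closed and invariant. By Fact 1 it contains an invariant $\rho$.

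Put $t'\preceq t$ if $\rho(t',t)<\infty$. On each finite set of transitions, $\rho$ is a limit of ratios as above. This has three consequences.

- $\rho(t,t)=1$.
- If $\rho(t',t)=\infty$, then $\rho(t,t')=0$.
- $\rho(t'',t)=\rho(t'',t')\,\rho(t',t)$ whenever both factors are finite.

So $\preceq$ is an invariant total preorder.

*Step 2: weights below a transition.* Fix $t$, and put $w(t')=\rho(t',t)$ for $t'\preceq t$. This function is nonnegative and $G_t$-invariant, and $w(t)=1$.

Suppose $\sum_i n_i\,\partial t_i=0$ is a finite linear relation with all $t_i\preceq t$. Apply $y$, divide by $y(\partial t)$, and pass to the limit. This gives $\sum_i n_i w(t_i)=0$. Hence $\partial t'\mapsto w(t')$ defines a linear functional on the span of these effects. Extending it, we obtain $y_0:P\to\mathbb R$ with $y_0(\partial t')=w(t')$ for all $t'\preceq t$.

*Step 3: invariant weights.* We show that $y_0$ can be replaced by a $G_t$-invariant function. Let $t_1,\dots,t_k$ represent the $G_t$-orbits of $\{t':t'\preceq t\}$. Let $v_i$ be the integer vector obtained from $\partial t_i$ by adding up the coefficients within each $G_t$-orbit of places. We need a real solution $z$ of the finite system $z\cdot v_i=w(t_i)$.

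Suppose there is none. The linear relations among the $v_i$ are spanned by integer ones. So there are integers $n_i$ with

$$\sum_i n_iv_i=0\qquad\text{and}\qquad\beta:=\sum_i n_iw(t_i)\ne0.$$

Consider the functions $\theta:P\to\mathbb R/\mathbb Z$ such that $\theta(\partial t')=w(t')/2\beta \bmod 1$ for all $t'\preceq t$. They form a closed $G_t$-invariant set, which contains $y_0/2\beta\bmod1$. By Fact 1 it contains a $\theta$ that is constant on $G_t$-orbits.

For this $\theta$, the sum $\sum_i n_i\theta(\partial t_i)$ is $0$, because $\sum_i n_iv_i=0$. By the definition of $\beta$ it is also $1/2$ modulo $1$. This is a contradiction.

*Step 4: the certificate.* For one $t$ in each orbit, take the $G_t$-invariant function $z_t$ from Step 3, and put $\lambda(gt,gp)=z_t(p)$. This is well defined and satisfies (1).

For a fixed preorder, (1) is a finite system of linear inequalities with integer coefficients. It has one unknown for each orbit of $T\times P$ and at most one inequality for each orbit of $T\times T$. So it also has a rational solution.

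*Decidability.* An invariant relation on $T$ is a union of orbits of pairs, so there are finitely many. For each, check totality on the orbits of pairs and transitivity on the orbits of triples. Then solve (1). ∎

**Proof of Lemma 4.** Embed the architecture in $\mathbb A$. Rotate the cycle so that it starts at $m_0$ and fires $e_1,\dots,e_k$, with $e_k$ transient. Give $e_i$ the home states $m_0{\restriction}S_{e_i}$.

For each cell $c$, consider the $h$ steps whose scope contains $c$. Assign to them, in order, the clock pairs

$$(0,1),\ (1,2),\ \dots,\ (h-2,h-1),\ (h-1,0).$$

The last of these steps leaves $c$ in state $m_0(c)$. For $c=\emptyset$ it is the transient step $e_k$. So (2) holds. The effects on each cell telescope to zero, which gives a T-invariant.

Conversely, take a T-invariant, and a nonempty finite $U\subseteq\mathbb A$ containing all its nodes. Let $E$ be the family of its events, with their multiplicities, coloured by their home states.

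In a nonempty class $E(c,\chi)$, the edges $({}^\bullet e(c),\tau_c)\to(e^\bullet(c),\tau'_c)$ form a finite balanced multigraph. It is therefore a union of edge-disjoint cycles. Each cycle has an edge with $\tau'_c\le\tau_c$, and by (2) this edge ends in state $\chi(c)$.

After the clocks are erased, all these cycles are closed walks through $\chi(c)$. They concatenate to one closed walk, so $E$ is Eulerian. For $c=\emptyset$, condition (2) also supplies a transient event. ∎

**Proof of Theorem 4.** By Lemma 4 and Theorem 1, $\mathcal S$ stabilizes if and only if $\mathcal N_{\mathcal S}$ has no T-invariant. Theorem 3 decides this.

When $\ell$ and the number of types are fixed, the tuples have constant length and there are polynomially many tags. So there are polynomially many orbits of pairs and triples. Guess the preorder, check it, and solve (1) in polynomial time. ∎

**Proof of Corollary 1.** (1) Delete the clauses whose guard cannot be satisfied by distinct nodes in any member of the style. Merge all controllers with a Büchi automaton for the complement of the given language, splitting each clause according to the transitions of this product.

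Keep only the product states that are reachable from an initial one in the product's own transition graph, and the clauses that leave them. Declare a clause transient if it enters an accepting state. A violating run shows that the new system does not stabilize.

Conversely, suppose the new system has a cycle on $U$ containing a transient event. Take a path, with clauses $C_1,\dots,C_k$, from an initial product state to the product state at which the cycle starts. Some finite $U'\subseteq\mathbb A$ contains a copy of $U$ and a tuple satisfying each of these guards. A replica of $U'$ contains $k+1$ disjoint copies of $U'$.

Fire $C_i$ in the $i$-th copy, and then repeat the cycle in the last copy. The copies share only the controller, so all other components can start in the required states. This is a violating run. The claim now follows from Theorem 4.

(2) Termination is decidable by Theorem 4. Being a deadlock is a universal property, so an incorrect deadlock is a model of an ∃\*∀\* sentence. Restricting such a model to the existential witnesses, or to any one node if there are none, gives another model. It suffices to inspect the finitely many members of the style up to that size. ∎

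## C Proofs from Section 5

**Proof of Theorem 5.** It is undecidable whether a length-preserving string rewriting system terminates on all words [7].

(1) Use the letters as node states. Translate a rule $a_1\cdots a_k\to b_1\cdots b_k$ into a transient clause in which $x_i$ moves from $a_i$ to $b_i$. Its guard is $\bigwedge_{i<k}\big(x_i<x_{i+1}\wedge x_{i+1}=\mathrm{succ}(x_i)\big)$. The runs are exactly the rewriting sequences.

(2) Add a state $\square$ whose only transition is a self-loop with port $q$. Replace each successor atom by the broadcast $\forall z.\ x_i<z<x_{i+1}\to q(z)$. Erasing the nodes in state $\square$ turns every run into a rewriting sequence of the same length. Conversely, every rewriting sequence is a run without such nodes.

(3) Fix a deterministic Turing machine with a one-way infinite tape. Nodes start *fresh* and links start *off*. A fresh node may become a tape with a single blank square that holds the head. A tape node stores a symbol, possibly the head state, and whether it is the last square.

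The head moves along links that are *on*. To move right from the last square, it recruits a fresh node and switches the link to that node on. The only transient clauses are self-loops at nodes holding the halting state.

Every reachable configuration consists of fresh nodes and disjoint, correctly simulated tapes. So the system stabilizes from its initial configurations if and only if the machine does not halt on the empty input. ∎
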